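# Learning an Arbitrary Signal Graph Below the Alignment Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $p$ noisy, randomly relabeled copies of a signal graph on $n$ nodes, as in multiple Gaussian graph alignment. Even and Ganassali proved that no number of copies allows alignment when the correlation $\rho$ is below order $\log(n)/n$. We determine how far one can go past this barrier when the goal is to estimate the signal, taken to be an arbitrary graph with bounded weights. For $\rho\le\log(n)/n$ and any fixed accuracy, $\rho^{-\Theta(\log^3 n)}$ copies are necessary and sufficient. The barrier therefore stands until $p=\exp(\Theta(\log^4 n))$, and then falls. Well above the barrier, $O(1/\rho)$ copies suffice, but low-degree polynomials still need $\rho^{-\Theta(\log^3 n)}$ when $\rho$ is polynomially small. The lower bounds come from graphs that disagree on almost half of all pairs under every relabeling, yet contain equally many copies of every graph with at most $c\log^3 n$ edges. We prove that this order is the largest possible.

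## 1 INTRODUCTION

**Graph alignment.** In graph alignment, one restores a common labeling of several correlated graphs. The aligned graphs can then be averaged to reveal the network they share. We ask how many graphs are needed to learn that network when they cannot be aligned.

**Set-up.** Let $E=\binom{[n]}2$ and $N=|E|$. For $\pi\in\mathcal S_n$ and $h\in\mathbb R^E$, write $(\Pi h)_{uv}=h_{\pi(u)\pi(v)}$. For a known $\rho\in(0,1)$, we observe
$$G_j=\sqrt\rho\,\Pi_j^\star h+\sqrt{1-\rho}\,Z_j,\qquad j\in[p],$$
where the $\pi_j^\star$ are uniform permutations and the $Z_j$ are standard Gaussian vectors, all independent.

Even and Ganassali (2026) give the signal $h$ independent Gaussian weights. Here $h$ is an arbitrary element of $[-1,1]^E$, and we study
$$\mathrm{err}(g,h)=\min_\pi\frac{\|g-\Pi h\|^2}N,\qquad \mathcal R=\inf_{\hat h}\sup_{h\in[-1,1]^E}\mathbb E_h[\mathrm{err}(\hat h,h)].$$
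The estimator $\hat h=0$ has risk $1$.

An *unweighted* graph is an element of $\{\pm1\}^E$, with $-1$ marking the edges. For two unweighted graphs, $\mathrm{err}/4$ is the fraction of pairs that must be edited to make them isomorphic.

**Related work.** For a Gaussian signal, the alignment threshold is known for $p=2$ (Ganassali, 2022; Wu et al., 2022) and for fixed $p$ (Vassaux and Massoulié, 2025). Even and Ganassali (2026) allow $p$ to grow and find the order
$$\frac{\log n}n\vee\sqrt{\frac{\log n}{np}}.$$
The first term is the cost of aligning one graph with a known signal, so more graphs cannot reduce it (see also Ameen and Hajek, 2026). Their estimator for large $p$ begins by estimating the signal, but their lower bounds concern only the permutations.

Estimating the signal is an orbit recovery problem. In fixed dimension and at high noise, the sample complexity is governed by the degree of the invariant polynomials that identify the orbit (Bandeira et al., 2023). For cyclic shifts in growing dimension, Romanov et al. (2021) found a transition at the alignment threshold.

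For unweighted graphs, the invariants are subgraph counts. Subgraphs on $3\log_2n$ nodes determine almost every graph (Farhadian, 2018). In the worst case, subgraphs on $qn$ nodes do not suffice for any fixed $q<1$ (Nýdl, 1992). Hordan et al. (2026) give degree bounds for exactly separating weighted graphs. These results do not settle approximate recovery.

> *(Q1). How many graphs are needed to estimate an arbitrary signal below the barrier $\log(n)/n$?*

**The low-degree model of computation.** Even and Ganassali also show that low-degree polynomials fail to align when $\rho$ is below an inverse polylogarithm. This suggests a second question.

> *(Q2). Where alignment is possible but appears hard, how many graphs do low-degree methods need to learn the signal?*

Following Rush et al. (2023), we ask whether a polynomial can separate two signals, meaning that its means differ by more than its standard deviations.

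**Our contribution.** For any fixed accuracy and fixed $\zeta>0$, we obtain the following numbers of graphs.

| Correlation | To estimate every signal | To separate distant signals in low degree |
|---|---|---|
| $\rho\le\log(n)/n$ | $\rho^{-\Theta(\log^3n)}$ | $\rho^{-\Theta(\log^3n)}$ |
| $\log(n)/n\ll\rho\le n^{-\zeta}$ | $O(1/\rho)$ | $\rho^{-\Theta(\log^3n)}$ |

Behind these bounds is a combinatorial result. To determine every graph up to $\varepsilon n^2$ edits, one must count subgraphs with $\Theta(\log^2n)$ nodes and $\Theta(\log^3n)$ edges, and this suffices.

**Main message.** Aligning and averaging is minimax optimal, up to a constant, from $p=n/\log n$ to $p=\exp(c\log^4n)$. Once $\log p\gg\log^4n$, every bounded signal can be learned at any inverse-polynomial correlation, without aligning any graph.

**Outline of the paper.** Section 2 answers (Q1), Section 3 answers (Q2), and Section 4 discusses the results. The proofs are in the appendices.

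**Notations.** Let $P_h$ be the law of one observed graph, and let $\mathrm{TV}$ denote total variation. We set $h_{uu}=1$. For unweighted graphs, the overlap is $\mathrm{ov}(h,h')=\max_\pi\langle h,\Pi h'\rangle/N$, so $\mathrm{err}=2-2\,\mathrm{ov}$.

For $\alpha\subset E$, put $h^\alpha=\prod_{e\in\alpha}h_e$ and $M_\alpha(h)=\mathbb E_\pi[(\Pi h)^\alpha]$. For unweighted $h$, the edge indicator is $(1-h_e)/2$. Hence the moments $M_\alpha$ with at most $v$ nodes and $k$ edges carry the same information as the subgraph counts of those sizes.

Constants may depend on $\varepsilon$ and $\zeta$, and $n$ is always large in terms of these two parameters.

## 2 INFORMATION BARRIERS FOR SIGNAL RECOVERY

### 2.1 Above the barrier: aligning and averaging

Let $\hat\pi$ maximize $\|\sum_j\Pi_j^{-1}G_j\|^2$. This is the maximum likelihood estimator analyzed by Even and Ganassali. Set $\hat h=(p\sqrt\rho)^{-1}\sum_j\hat\Pi_j^{-1}G_j$. A standard least-squares argument gives a benchmark.

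**Proposition 2.1.** *For every signal $h$,*
$$\mathbb E_h[\mathrm{err}(\hat h,h)]\le\frac{16}\rho\left(\frac{2\log n}n+\frac1p\right).$$

Like the alignment threshold, this bound stops improving at $p\asymp n/\log n$.

### 2.2 For larger $p$: recovery without alignment

**Theorem 2.2.** *For every $\varepsilon\in(0,1)$ there are $C,n_0$ such that, for $n\ge n_0$ and all $\rho\in(0,1)$,*
$$p\ge\left(\frac{\log n}\rho\right)^{C\log^3n}\quad\Longrightarrow\quad\mathcal R\le\varepsilon.$$
*For unweighted signals, this accuracy is attained by a randomized estimator using $O(p^2)$ arithmetic operations.*

### 2.3 Informational lower bounds

Our main result shows that the exponent $\log^3n$ cannot be reduced, even to beat the zero estimator slightly.

**Theorem 2.3.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$,*
$$\rho\le\frac{\log n}n\quad\text{and}\quad p\le\rho^{-c\log^3n}\quad\Longrightarrow\quad\mathcal R\ge1-\varepsilon.$$
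*This remains true if the signal is known to be unweighted.*

**Corollary 2.4.** *There is a numerical constant $c>0$ such that, for $\rho\le1/2$ and $n/\log n\le p\le\exp(c\log^4n)$,*
$$\mathcal R\asymp1\wedge\frac{\log n}{n\rho}.$$
*If instead $\log p/\log^4n\to\infty$ and $\rho\ge n^{-O(1)}$, then $\mathcal R\to0$.*

The same proofs give a noiseless statement.

**Theorem 2.5.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that the following hold for large $n$.*

*(i) Suppose two unweighted graphs on $[n]$ contain equally many copies of every graph with at most $C\log^2n$ nodes and at most $C\log^3n$ edges. Then $\mathrm{err}\le\varepsilon$.*

*(ii) There are two unweighted graphs on $[n]$ with $\mathrm{err}\ge2-\varepsilon$ that contain equally many copies of every graph with at most $c\log^2n$ nodes, and of every graph with at most $c\log^3n$ edges.*

**High-level proof strategy.** The weights from a node to $O(\log n)$ random anchor nodes approximately determine all its weights. The identities of the anchors are hidden, and they have entropy $O(\log^2n)$. Probing $O(\log^2n)$ further nodes overcomes this uncertainty, at a cost of $O(\log n)$ edges per probe.

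Our example makes both costs necessary. It encodes $\Theta(m^2)$ parity equations on an $m\times m$ binary matrix, with $m\asymp\log n$. Any small constant fraction of the equations is consistent. Reading one equation requires a node of degree $\Omega(m)$. Random signs between blocks of nodes then control the moments of higher order.

## 3 LOW DEGREE LOWER BOUND

**Theorem 3.1.** *Let $\varepsilon,\zeta\in(0,1)$. There are $c>0$ and $n_0$ such that the following holds when $n\ge n_0$, $\rho\le n^{-\zeta}$ and $p\le\rho^{-c\log^3n}$. There are unweighted graphs $h,h'$ with $\mathrm{err}(h,h')\ge2-\varepsilon$ such that every polynomial $f(G_1,\dots,G_p)$ of degree at most $n^c$ in each graph satisfies*
$$|\mathbb E_hf-\mathbb E_{h'}f|\le\varepsilon\sqrt{\mathrm{Var}_hf\wedge\mathrm{Var}_{h'}f}.$$

Conversely, at the sample size of Theorem 2.2, degree $O(\log^3n)$ separates any two signals with $\mathrm{err}>\varepsilon$ (Appendix B).

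An accurate estimate would distinguish $h$ from $h'$, since edit distance can be approximated within any fixed fraction of $n^2$ in time $n^{O(\log n)}$ (Arora et al., 2002). Theorem 3.1 is thus evidence of a statistical-computational gap for estimation. At $\rho=n^{-1/2}$, the gap is between $O(\sqrt n)$ and $\exp(\Theta(\log^4n))$ graphs.

## 4 DISCUSSION

**Comparison with robust isomorphism testing.** Random anchors appear in Arora et al. (2002). Fischer and Matsliah (2008) compare distributions of adjacencies to anchors in order to test isomorphism. Dahan et al. (2026) show that Weisfeiler–Leman dimension $O(\log n)$ separates graphs at edit distance $\varepsilon n^2$. That dimension bounds the treewidth of the patterns counted, whereas sample complexity depends on their number of edges.

Encoding parity equations in graphs is due to Cai et al. (1992), and O'Donnell et al. (2014) made this robust for sparse graphs. Storing many variables in one node to obtain a dense instance recalls the birthday repetition of Aaronson et al. (2014). To our knowledge, the bounds of Theorem 2.5 and the construction attaining them are new.

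**Limitations.** The constants in our upper and lower exponents do not match. The lower bounds are worst-case and say nothing about a typical Gaussian signal. The running-time guarantee is proved only for unweighted signals.

**Open questions.** Our upper bound uses $O(\varepsilon^{-4}\log^3n)$ edges. What is the optimal dependence on $\varepsilon$? How many graphs do efficient methods need when $\rho\to0$ but $\rho=n^{-o(1)}$?

---

# Supplementary Material

## A Proofs of Proposition 2.1 and Corollary 2.4

Put $\sigma^2=(1-\rho)/\rho$ and $X=(\Pi_j^\star h)_j$. Consider the $(n!)^p$ subspaces $\{(\Pi_jg)_j:g\in\mathbb R^E\}$. The point of their union closest to $X+\sigma Z$ is $\hat X=(\hat\Pi_j\hat h)_j$. Hence
$$\|\hat X-X\|^2\le2\sigma\langle Z,\hat X-X\rangle.$$
Given $X$, the difference $\hat X-X$ lies in one of $(n!)^p$ fixed subspaces of dimension at most $N+1$. So $\|\hat X-X\|^2$ is at most $4\sigma^2$ times the largest squared projection of $Z$ on these subspaces. Since $\mathbb Ee^{\chi_k^2/4}=2^{k/2}$, Jensen's inequality gives
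$$\mathbb E\|\hat X-X\|^2\le16\sigma^2(p\log n!+N).$$
The proposition follows from $\mathrm{err}(\hat h,h)\le\|\hat X-X\|^2/(pN)$ and $\log n!\le(n-1)\log n$.

For the corollary, let $\rho_0=\log(n)/n$. The upper bounds follow from Proposition 2.1, Theorem 2.2 and the zero estimator. For $\rho\le\rho_0$, the lower bound is Theorem 2.3 with $\varepsilon=1/2$.

For $\rho>\rho_0$, define $\lambda$ by $\lambda^2\rho/(1-\rho)=\rho_0/(1-\rho_0)$. Then $\rho_0/(2\rho)\le\lambda^2\le1$. Up to rescaling, observing $\lambda h$ at correlation $\rho$ is observing $h$ at correlation $\rho_0$. Thus $\mathcal R\ge\lambda^2/2$. ∎

## B Proofs of Theorems 2.2 and 2.5(i)

Set
$$\delta=\frac\varepsilon{1000},\qquad t=\left\lceil\frac{40\log n}\delta\right\rceil,\qquad d=\left\lceil\frac{2(t+1)\log n}{\delta^2}\right\rceil.$$
A *reading* of a weight is a fresh random sign whose mean is that weight. Given anchors $a\in[n]^t$, a *signature* of a node $u$ consists of readings of $h_{ua_1},\dots,h_{ua_t}$. Call its law $\nu_u$.

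A *probe* draws independent uniform nodes $u,v$ and returns $(x,y,z)$, where $x,y$ are their signatures and $z$ is a reading of $h_{uv}$. Call its law $\mu_{h,a}$. The law of $d$ probes with the same uniform anchors is
$$\Lambda_h=n^{-t}\sum_a\mu_{h,a}^{\otimes d}.$$
This experiment uses a pattern $\Gamma$ with $\kappa=t+2d=O(\log^2n)$ nodes and $K=d(2t+1)=O(\log^3n)$ edges. For $w\in\{\pm1\}^K$,
$$\Lambda_h(w)=\mathbb E_\psi\prod_{e\in\Gamma}\frac{1+w_eh_{\psi(e)}}2,\tag{1}$$
where $\psi$ is a uniform map from the nodes of $\Gamma$ to $[n]$.

**Lemma B.1.** *If $h,h'\in[-1,1]^E$ and $\mathrm{TV}(\Lambda_h,\Lambda_{h'})\le1/2$, then $\mathrm{err}(h,h')\le600\delta$.*

For unweighted $h$, expanding (1) and using $h_e^2=1$ expresses $\Lambda_h$ through moments with at most $\kappa$ nodes and $K$ edges. The lemma therefore proves Theorem 2.5(i).

### B.1 The estimator

Formula (1) is a polynomial in $h$ that is invariant under relabeling. Draw independent standard Gaussian vectors $Z_j'$ and put
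$$Y_j=G_j/\sqrt\rho+\mathrm i\sigma Z_j',\qquad\hat\Lambda=\frac1p\sum_j\mathrm{Re}\,\Lambda_{Y_j}.$$
Every positive power of $Z_e+\mathrm iZ_e'$ has mean zero, so $\hat\Lambda$ is unbiased.

Also $\mathbb E|Z_e+\mathrm iZ'_e|^{2K}=2^KK!$. Each factor of (1), evaluated at $Y_j$, thus has $L^{2K}$ norm at most $1+\sigma\sqrt{K/2}\le\sqrt{K/\rho}$. Hölder's inequality gives $\mathbb E|\Lambda_{Y_j}(w)|^2\le(K/\rho)^K$, and hence
$$\mathbb E\|\hat\Lambda-\Lambda_h\|_1^2\le(4K/\rho)^K/p.\tag{2}$$

If the constant $C$ in Theorem 2.2 is large enough, then $\|\hat\Lambda-\Lambda_h\|_1\le n^{-\kappa-1}$ with probability at least $1-1/n$. Let $\hat h$ minimize $\|\hat\Lambda-\Lambda_g\|_1$ over $g\in[-1,1]^E$. By Lemma B.1, its risk is at most $600\delta+4/n\le\varepsilon$.

If $\mathrm{err}(h,h')>\varepsilon$, sum $\hat\Lambda(w)$ over $\{w:\Lambda_h(w)>\Lambda_{h'}(w)\}$ and average over $Z'$. This gives a polynomial of degree at most $K$. Its means differ by more than $1/2$, and its variances tend to zero by (2). This is the converse stated in Section 3.

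### B.2 Proof of Lemma B.1

The affinity $\mathrm{Aff}(\mu,\mu')=\sum\sqrt{\mu\mu'}$ is multiplicative over products and satisfies $1-\mathrm{TV}\le\mathrm{Aff}\le1-\mathrm{TV}^2/2$.

*Step 1: signatures predict weights.* Let $\Delta(u,u')=n^{-1}\sum_v(h_{uv}-h_{u'v})^2$. Then
$$\mathbb E_a\mathrm{Aff}(\nu_u,\nu_{u'})\le(1-\Delta(u,u')/8)^t.$$
Call $a$ *good* if $\mathrm{Aff}(\nu_u,\nu_{u'})\le n^{-2}$ whenever $\Delta(u,u')>\delta$. By Markov's inequality and a union bound, $a$ fails to be good with probability at most $n^4e^{-\delta t/8}\le1/n$.

Fix good anchors. Draw a uniform node $u$ and its signature $x$, then draw $\tilde u$ independently from the conditional law of $u$ given $x$. For all nodes $w,w'$,
$$\mathbb P(u=w,\tilde u=w')=\frac1n\sum_x\frac{\nu_w(x)\nu_{w'}(x)}{\sum_{w''}\nu_{w''}(x)}\le\frac{\mathrm{Aff}(\nu_w,\nu_{w'})}n.$$
So $\mathbb E\Delta(u,\tilde u)\le\delta+4/n\le2\delta$.

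Take an independent copy $(v,y,\tilde v)$, and let $g(x,y)=\mathbb E[h_{uv}\mid x,y]$. Changing one endpoint at a time gives
$$\mathbb E(h_{uv}-g(x,y))^2=\tfrac12\mathbb E(h_{uv}-h_{\tilde u\tilde v})^2\le4\delta.\tag{3}$$

*Step 2: finding comparable anchors.* Suppose $\mathrm{TV}(\mu_{h,a},\mu_{h',a'})>\delta$ whenever $a$ is good for $h$ and $a'$ is good for $h'$. For nonnegative numbers, $\min(\sum_iA_i,\sum_jB_j)\le\sum_{i,j}\sqrt{A_iB_j}$. Therefore
$$1-\mathrm{TV}(\Lambda_h,\Lambda_{h'})\le\frac2n+n^te^{-\delta^2d/2}\le\frac3n,$$
a contradiction. Fix good $a,a'$ whose probe laws are within $\delta$.

*Step 3: coupling the nodes.* Let $\nu,\nu'$ be the two laws of $x$, and let $g,g'$ be the two conditional means, set to zero where undefined. The functions $(\nu\otimes\nu)g$ and $(\nu'\otimes\nu')g'$ are within $2\delta$ in $\ell_1$. So are $\nu\otimes\nu$ and $\nu'\otimes\nu'$. Hence
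$$\mathbb E_{\nu\otimes\nu}(g-g')^2\le2\,\mathbb E_{\nu\otimes\nu}|g-g'|\le8\delta.\tag{4}$$

Couple $(u,x)$ for $h$ with $(u',x')$ for $h'$ so that $\mathbb P(x\ne x')\le\delta$. Take an independent copy $(v,y,v',y')$. Then $\mathbb E(g(x,y)-g'(x',y'))^2\le16\delta$. Applying (3) to both graphs gives
$$\|h_{uv}-h'_{u'v'}\|_{L^2}\le8\sqrt\delta.$$

*Step 4: rounding.* We follow Pikhurko (2010). By Birkhoff's theorem, $(u,u')$ has the law of $(u,\pi(u))$ for a random permutation $\pi$ independent of $u$. Take independent copies $\pi_1,\pi_2,\pi_3$, and set $A_{ij}=h'_{\pi_i(u)\pi_j(v)}$.

For $i\ne j$, we have $\|h_{uv}-A_{ij}\|_{L^2}\le8\sqrt\delta$. Given $v$ and the permutations, both $\pi_1(u)$ and $\pi_3(u)$ are uniform. Thus
$$\|A_{11}-A_{12}\|_{L^2}=\|A_{31}-A_{32}\|_{L^2}\le16\sqrt\delta.$$
It follows that $\|h_{uv}-A_{11}\|_{L^2}\le24\sqrt\delta$, so $\mathrm{err}(h,h')\le576\delta n/(n-1)\le600\delta$. ∎

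### B.3 Polynomial time for unweighted signals

For unweighted $h$, signatures are deterministic and the values of $\Lambda_h$ are multiples of $n^{-\kappa}$. Rounding $\hat\Lambda$ therefore recovers $\Lambda_h$ with probability at least $1-1/n$. Proceed as follows, returning $0$ if a step is undefined.

1. Draw probes $w_1,\dots,w_{d-1}$ from $\Lambda_h$. Compute the conditional law $\hat\mu$ of $w_d$, and its conditional mean $\hat g(x,y)$ of $z$, set to zero off the support.
2. Among probability vectors with entries in $n^{-1}\mathbb Z$, find $\hat\nu$ closest in $\ell_1$ to the first marginal of $\hat\mu$. Rounding by largest remainders does this.
3. Give the $n$ nodes signatures $\hat x_u$ with empirical law $\hat\nu$. Return $\hat h_{uv}=\hat g(\hat x_u,\hat x_v)$.

For the analysis, regard the probes as generated with hidden anchors $a$, and use the entropy argument of Barron (1987). The informations $I(a;w_i\mid w_{<i})$ are nonincreasing in $i$ and sum to at most $t\log n$. Therefore
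$$\mathbb E\,\mathrm{KL}(\mu_{h,a}\|\hat\mu)\le t\log(n)/d\le\delta^2/2.$$
By Pinsker's inequality, $\omega=\mathrm{TV}(\mu_{h,a},\hat\mu)$ has mean at most $\delta/2$.

Since $\nu$ is a candidate in step 2, $\mathrm{TV}(\nu,\hat\nu)\le2\omega$. After relabeling, all but $2\omega n$ nodes thus receive their true signature. For good $a$, (3) and the argument for (4) give
$$\tfrac{n-1}n\,\mathrm{err}(\hat h,h)\le16\omega+2(4\delta+8\omega).$$
The risk is at most $24\delta+O(1/n)\le\varepsilon$. Evaluating (1) by enumeration dominates the cost. It takes $O(pK2^Kn^\kappa)$ operations, which is $O(p^2)$ for large $C$. ∎

## C The construction and proof of Theorem 2.5(ii)

Fix $\varepsilon\in(0,1)$ and $\eta\in(0,1/100]$. Put
$$\beta=\frac{\varepsilon^2}{16},\quad r=\left\lceil\log_2\frac{64}{\varepsilon^3}\right\rceil,\quad m=\left\lfloor\frac\eta2\log_2n\right\rfloor,\quad J=Am,\quad L=Am^2,$$
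where $A=\lceil2000/(\varepsilon\eta\beta)^2\rceil$. Choose $\gamma\in(0,1)$ with $(e2^rA/\gamma)^\gamma\le2^{1/10}$, and set $k_0=\lceil\gamma^2m^3/2\rceil\asymp\log^3n$.

**Lemma C.1.** *There are vectors $\mathbf u_1,\dots,\mathbf u_L,\mathbf v_1,\dots,\mathbf v_J\in\mathbb F_2^m$ and $r$-dimensional subspaces $W_1,\dots,W_L$ of $\mathbb F_2^m$ with the following properties.*

*(a) For every $\mathbf a\ne0$, the averages of $(-1)^{\mathbf a\cdot\mathbf u_\ell}$ over $\ell$ and of $(-1)^{\mathbf a\cdot\mathbf v_j}$ over $j$ lie in $[-\beta,\beta]$.*

*(b) No nonzero element of any $W_\ell$ is a sum of fewer than $\gamma m$ of the $\mathbf v_j$.*

*(c) If $\mathbf w_\ell\in W_\ell$ and $\sum_\ell\mathbf u_\ell\mathbf w_\ell^\top=0$, then either all $\mathbf w_\ell$ vanish or at least $\gamma m^2$ are nonzero.*

The graphs will have $n_2=n/n_1$ blocks of $n_1=2^{2m-r}$ nodes each. We may assume that $LJn_1$ divides $n$. Otherwise, use the largest multiple $n'\le n$, with the same $m$, and add $o(n)$ isolated nodes. This is harmless for three reasons:

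- The bounds $n_1\le n^\eta$ and $m\ge\frac\eta2\log n$, and our hypotheses on $\rho$, remain valid with $n'$ in place of $n$.
- Padding preserves equality of subgraph counts and changes overlaps by $o(1)$.
- A noisy copy of the padded graph is a random affine function of a noisy copy of the original.

Give each block $s\in[n_2]$ a *type* $(\ell(s),j(s))\in[L]\times[J]$, using all types equally often. Write $\mathbf u(s)=\mathbf u_{\ell(s)}$ and $\mathbf v(s)=\mathbf v_{j(s)}$. Let $R$ be a symmetric $n_2\times n_2$ matrix with unit diagonal and independent uniform signs above it.

Let $\Omega=[n_2]\times\mathbb F_2^m\times\mathbb F_2^m$. For $x=(s,\mathbf a,\mathbf c)$ and $x'=(s',\mathbf a',\mathbf c')$, define
$$\chi(x,x')=(-1)^{\mathbf a\cdot\mathbf v(s')+\mathbf a'\cdot\mathbf v(s)+\mathbf c\cdot\mathbf u(s')+\mathbf c'\cdot\mathbf u(s)},\qquad S(x,x')=R_{ss'}\chi(x,x').$$
Let $b=(b_1,\dots,b_L)$, where $b_\ell$ is a linear form on $W_\ell$. Define
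$$V_b=\{(s,\mathbf a,\mathbf c)\in\Omega:\ \mathbf a\cdot\mathbf w=b_{\ell(s)}(\mathbf w)\text{ for all }\mathbf w\in W_{\ell(s)}\}.$$
Then $|V_b|=n$. The graph $h_b$ is the restriction of $S$ to $V_b$.

**Lemma C.2.** *Fix $R$. Let $\alpha$ be a loopless multigraph with fewer than $\gamma m^2$ nodes or fewer than $k_0$ edges. Assign any block $s_i$ to each node $i$, and draw $x_i$ independently and uniformly from block $s_i$ of $V_b$. Then $\mathbb E\prod_{ii'\in\alpha}S(x_i,x_{i'})$ does not depend on $b$.*

**Lemma C.3.** *If $b,b'$ are uniform and $R,b,b'$ are independent, then $\mathrm{ov}(h_b,h_{b'})<\varepsilon$ with probability $1-o(1)$.*

Averaging Lemma C.2 over blocks handles sums over all maps from the nodes of $\alpha$ to $V_b$. By Möbius inversion, the sum over injective maps is a fixed linear combination of such sums for quotients of $\alpha$. Quotients have no more nodes or edges, and their loops can be deleted because $S(x,x)=1$. Hence
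$$M_\alpha(h_b)\text{ does not depend on }b\text{ if }\alpha\text{ has fewer than }\gamma m^2\text{ nodes or fewer than }k_0\text{ edges.}\tag{5}$$
Together with Lemma C.3, applied with $\varepsilon/3$, this proves Theorem 2.5(ii). ∎

### C.1 Proof of Lemma C.1

Choose the vectors and matrices $B_\ell\in\mathbb F_2^{m\times r}$ independently and uniformly. Let $W_\ell$ be the image of $B_\ell$. By Hoeffding's inequality, (a) fails with probability at most $2^{m+2}e^{-\beta^2J/2}=o(1)$.

There are at most $(eA/\gamma)^{\gamma m}\le2^{m/10}$ sums of fewer than $\gamma m$ of the $\mathbf v_j$, including the empty sum. For $\xi\ne0$, the vector $B_\ell\xi$ is uniform. The probability that any such vector equals any such sum is at most $L2^r2^{-9m/10}=o(1)$. This gives (b) and the injectivity of each $B_\ell$.

For (c), fix $(\xi_\ell)\in(\mathbb F_2^r)^L$ with $k\ge1$ nonzero terms, and put $q=k\wedge m$. Suppose the corresponding $\mathbf u_\ell$ have rank below $q/2$. Then more than half of the first $q$ lie in the span of their predecessors, a span of dimension below $m/2$. This has probability at most $2^q2^{-mq/4}$.

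Given that the rank is at least $q/2$, the probability that $\sum_\ell\mathbf u_\ell(B_\ell\xi_\ell)^\top=0$ is at most $2^{-mq/2}$. The total probability of this equality is thus at most $2^{-mq/5}$.

The union bound over $k\le m$ gives at most $\sum_{k\ge1}(L2^r2^{-m/5})^k=o(1)$. For $m<k<\gamma m^2$, there are at most $(e2^rA/\gamma)^{\gamma m^2}\le2^{m^2/10}$ sequences, each contributing at most $2^{-m^2/5}$. ∎

### C.2 Proof of Lemma C.2

Write $x_i=(s_i,\mathbf a_i,\mathbf c_i)$. Counting neighbors with multiplicity, set
$$\mathbf y_i=\sum_{i'\sim i}\mathbf v(s_{i'}),\qquad\mathbf z_i=\sum_{i'\sim i}\mathbf u(s_{i'}).$$
Apart from a fixed product of entries of $R$, we must average $\prod_i(-1)^{\mathbf a_i\cdot\mathbf y_i+\mathbf c_i\cdot\mathbf z_i}$. The average vanishes unless $\mathbf z_i=0$ and $\mathbf y_i\in W_{\ell(s_i)}$ for every $i$. This condition does not involve $b$.

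When it holds, put $\mathbf w_\ell=\sum_{i:\ell(s_i)=\ell}\mathbf y_i\in W_\ell$. The average is then $(-1)^{\sum_\ell b_\ell(\mathbf w_\ell)}$. Summing over oriented edges in two ways gives
$$\sum_\ell\mathbf u_\ell\mathbf w_\ell^\top=\sum_i\mathbf u(s_i)\mathbf y_i^\top=\sum_i\mathbf z_i\mathbf v(s_i)^\top=0.$$
If some $\mathbf w_\ell$ is nonzero, (c) yields at least $\gamma m^2$ nodes with $\mathbf y_i\ne0$. By (b), each has degree at least $\gamma m$. So $\alpha$ has at least $\gamma m^2$ nodes and at least $k_0$ edges, contrary to assumption. Thus all $\mathbf w_\ell$ vanish and the average is $1$. ∎

### C.3 Proof of Lemma C.3

*Step 1: rows are nearly orthogonal.* We claim that, with probability $1-o(1)$ over $R$,
$$\left|\mathbb E_{y\in V_b}S(x,y)S(x',y)\right|\le\beta\quad\text{for all }b\text{ and all distinct }x,x'\in\Omega.\tag{6}$$
If $x,x'$ share a block, the average equals $\mathbb E_j(-1)^{(\mathbf a+\mathbf a')\cdot\mathbf v_j}\,\mathbb E_\ell(-1)^{(\mathbf c+\mathbf c')\cdot\mathbf u_\ell}$, and (a) applies.

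Otherwise it equals $n_2^{-1}\sum_{s''}R_{ss''}R_{s's''}\omega_{s''}$, with deterministic $|\omega_{s''}|\le1$. The terms with $s''\notin\{s,s'\}$ are independent and centered. The failure probability is at most $2e^{-\beta^2n_2/8}$, and there are only $e^{O(\log^2n)}$ triples $(b,x,x')$. This proves the claim.

Fix $R$ satisfying (6), fix $b'$, and write $g=h_{b'}$ as a matrix on $[n]$.

*Step 2: short lists.* Let $t=\lceil6\log(n)/\beta^2\rceil$. A *key* is a sequence $(y_i,w_i)_{i\le t}$ in $\Omega\times[n]$ such that
$$\Big|\frac1t\sum_iS(x,y_i)S(x',y_i)\Big|\le2\beta\quad\text{for all distinct }x,x'\in\Omega.$$
Its *list* $\mathcal L$ consists of those $x\in\Omega$ for which some $w\in[n]$ satisfies
$$\frac1t\sum_iS(x,y_i)g_{ww_i}\ge\frac\varepsilon2.$$
If $q$ points qualify for one $w$, summing and applying Cauchy–Schwarz gives $q\varepsilon/2\le\sqrt{q+2\beta q^2}$, as in the Johnson bound. Hence $q\le8/\varepsilon^2$ and $|\mathcal L|\le8n/\varepsilon^2$.

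For a fixed key and uniform $b$, the size $|\mathcal L\cap V_b|$ is a sum of $L$ independent variables in $[0,n/L]$. Its mean is $2^{-r}|\mathcal L|\le\varepsilon n/8$. By Hoeffding's inequality and the choice of $A$,
$$\mathbb P(|\mathcal L\cap V_b|\ge\varepsilon n/4)\le e^{-\varepsilon^2L/32}\le e^{-15\log^2(n)/\beta^2}.$$
There are at most $(2^rn^2)^t\le e^{13\log^2(n)/\beta^2}$ keys. So with probability $1-o(1)$, every list meets $V_b$ in fewer than $\varepsilon n/4$ points.

*Step 3: a large overlap produces a key.* Suppose a bijection $\pi:V_b\to[n]$ has overlap at least $\varepsilon$. Draw $y_1,\dots,y_t$ independently and uniformly from $V_b$, and put $w_i=\pi(y_i)$. By (6) and Hoeffding's inequality, with probability $1-o(1)$ this is a key and
$$\mathbb E_{x\in V_b}\Big[\frac1t\sum_iS(x,y_i)g_{\pi(x)w_i}\Big]\ge\frac{3\varepsilon}4.$$
The bracket is at most $1$, so it is at least $\varepsilon/2$ for at least $\varepsilon n/4$ points of $V_b$. These points belong to the list, which Step 2 excludes. ∎

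## D Proof of Theorem 2.3

Use the construction with $\eta=1/100$.

**Lemma D.1.** *If $\rho\le\log(n)/n$, then $\mathbb E_R\,\mathrm{TV}(P_{h_b},P_{h_{b'}})\le2\rho^{k_0/12}$ for all $b,b'$.*

Let $p\le\rho^{-k_0/24}$ and $T=\lceil1/\varepsilon\rceil$. Draw $R$ and $T$ independent values of $b$. By Lemmas C.3 and D.1, some outcome gives graphs $h_1,\dots,h_T$ with pairwise overlaps at most $\varepsilon$ and with $\mathrm{TV}(P_{h_i}^{\otimes p},P_{h_1}^{\otimes p})\le\varepsilon$ for all $i$.

For any $g\in\mathbb R^E$, let $\tilde h_i$ be the relabeling of $h_i$ closest to $g$. Then
$$\frac1T\sum_i\mathrm{err}(g,h_i)\ge1-\frac1N\Big\|\frac1T\sum_i\tilde h_i\Big\|^2\ge1-2\varepsilon.$$
Clipping an estimator to $[-1,1]^E$ cannot increase its error, and it bounds that error by $4$. Therefore
$$\max_i\mathbb E_{h_i}[\mathrm{err}(\hat h,h_i)]\ge\frac1T\sum_i\mathbb E_{h_1}[\mathrm{err}(\hat h,h_i)]-4\varepsilon\ge1-6\varepsilon.$$
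Replacing $\varepsilon$ by $\varepsilon/7$, which also absorbs the padding, proves the theorem. ∎

### D.1 Proof of Lemma D.1

*Step 1: an orthogonal expansion.* Let $Q$ be the law of $\sqrt\rho\,\xi+\sqrt{1-\rho}\,Z$, where $\xi$ has independent uniform signs. Under $Q$, the variables $\tau_e=\tanh(\sqrt\rho\,G_e/(1-\rho))$ are independent and symmetric, with variance $\theta\le\rho/(1-\rho)^2$. For unweighted $h$,
$$\frac{dP_h}{dQ}=\mathbb E_\pi\prod_e\big(1+(\Pi h)_e\tau_e\big)=\sum_{\alpha\subset E}M_\alpha(h)\tau^\alpha.\tag{7}$$

Let $\varphi,\varphi':[n]\to[n_2]$ be independent uniform colorings that use each color $n_1$ times. They record the blocks under two independent relabelings. Define
$$z_k=\sum_{|\alpha|=k}\mathbb E\prod_{e\in\alpha}R_{\varphi(e)}R_{\varphi'(e)}.$$
Given the colorings, the expectation over $R$ is $0$ or $1$. Discarding the signs $\chi$ therefore gives $\mathbb E_R\sum_{|\alpha|=k}M_\alpha(h_b)^2\le z_k$. By (5), (7) and Cauchy–Schwarz,
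$$\mathbb E_R\,\mathrm{TV}(P_{h_b},P_{h_{b'}})^2\le\sum_{k\ge k_0}\theta^kz_k.\tag{8}$$

*Step 2: $z_k\le n^{0.8k}$ for $1\le k\le n^{0.04}$.* Let $\alpha$ have $k$ edges covering $v\le2k$ nodes. Color two disjoint copies of it by $\varphi$ and $\varphi'$. The expectation over $R$ is nonzero only if each pair of distinct colors occurs on an even number of the $2k$ edges.

In that case, call a node *lonely* if its color occurs only once. Every color occurs an even number of times among its neighbors. So it has degree at least two and no lonely neighbor. There are thus at most $k$ lonely nodes and at most $v+k/2$ colors.

There are at most $n_2^{v+k/2}(3k)^{2v}$ such colorings of the $2v$ nodes, each with probability at most $(2/n_2)^{2v}$. There are at most $n^v(2k^2)^k/v!$ choices of $\alpha$. Since $n_1\le n^{0.01}$,
$$z_k\le(2k^2\sqrt n)^k\sum_{v\le2k}\frac{(36k^2n_1)^v}{v!}\le e\,(2592\,k^6n_1^2\sqrt n)^k\le n^{0.8k}.$$

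*Step 3: the generating function.* We use a cycle expansion in the spirit of Wu et al. (2023). With $\lambda=1.5\log(n)/n$,
$$\sum_k\lambda^kz_k=\mathbb E\prod_{e\in E}\big(1+\lambda R_{\varphi(e)}R_{\varphi'(e)}\big).$$
Fix the colorings, and let $F$ be the number of nodes on which they agree. At most $nn_1$ edges are monochromatic in either coloring. At most $F^2/2+nn_1$ edges satisfy $\varphi(e)=\varphi'(e)$. Bound the factors of all these edges by $e^\lambda$.

View each remaining edge $e$ as a link between the color pairs $\varphi(e)$ and $\varphi'(e)$. This gives a loopless multigraph of maximum degree at most $2n_1^2$. It has at most $N(2n_1^2)^{k-1}$ cycles of length $k\ge2$.

Averaging over $R$ retains exactly the sets of links in which all degrees are even. Each such set is an edge-disjoint union of cycles. The conditional expectation is therefore at most
$$\exp\Big(\frac{\lambda F^2}2+2\lambda nn_1+\sum_{k\ge2}N(2n_1^2)^{k-1}\lambda^k\Big)\le\exp\Big(\frac{\lambda F^2}2+6n_1^2\log^2n\Big).$$

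A union bound over sets of $y$ nodes gives $\mathbb P(F\ge y)\le n_1^y/y!$. Hence
$$\mathbb Ee^{\lambda F^2/2}\le\sum_{y\le n}\frac{(n_1e^{\lambda y/2})^y}{y!}.$$
The terms with $y\le n/100$ sum to at most $\exp(n^{0.02})$. Each other term is at most $(100e\,n^{-0.24})^y\le2^{-y}$. Altogether, $\sum_k\lambda^kz_k\le\exp(n^{0.03})$.

*Step 4: conclusion.* Since $\theta n^{0.8}\le\rho^{1/6}$, the terms of (8) with $k\le n^{0.04}$ sum to at most $2\rho^{k_0/6}$. Since $\theta/\lambda\le\min(0.7,\rho n)$ and $k_0=O(\log^3n)$, the remaining terms sum to at most
$$(\rho n)^{k_0}\,0.7^{\,n^{0.04}-k_0}\exp(n^{0.03})\le\rho^{k_0}.$$
Thus (8) is at most $3\rho^{k_0/6}$, and Jensen's inequality finishes the proof. ∎

## E Proof of Theorem 3.1

Use the construction with $\eta=\zeta/100$. Put $D=\lfloor n^\eta\rfloor$, and let $p\le\rho^{-k_0/4}$.

We use hypercontractivity (O'Donnell, 2014, Chapters 9 and 11). A polynomial of degree at most $k$ in independent standard Gaussians and uniform signs satisfies
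$$\|f\|_q\le(q-1)^{k/2}\|f\|_2\qquad(q\ge2).\tag{9}$$

*Step 1: one observation per pair of blocks.* Let $\psi$ be a uniform type-preserving permutation of the blocks. Given $\psi$, draw $x_s=(\psi(s),\mathbf a_s,\mathbf c_s)$ independently and uniformly from block $\psi(s)$ of $V_b$. Put $\xi_{ss'}=S(x_s,x_{s'})$, so that $\xi_{ss}=1$. The bijection
$$V_0\to V_b,\qquad(s,\mathbf a,\mathbf c)\mapsto(\psi(s),\mathbf a+\mathbf a_s,\mathbf c+\mathbf c_s),$$
identifies $h_b$ with the graph on $V_0$ whose weights are $\xi_{ss'}\chi(x,x')$.

Define $\rho'$ by $\rho'/(1-\rho')=n_1^2\rho/(1-\rho)$, so that $\rho'\le n^{2\eta}\rho$. Let $X=\sqrt{\rho'}\,\xi+\sqrt{1-\rho'}\,Z$, indexed by unordered pairs of distinct blocks. Write $\mathbb E_b$ for expectation under its law, with $R$ fixed.

In a noisy copy of the graph on $V_0$, consider the array between blocks $s\ne s'$. Its component along $\chi$ is a fixed multiple of $X_{ss'}$, and its orthogonal component is independent noise. Entries within a block have known means. After a uniform relabeling, a sample from $P_{h_b}$ is therefore a random affine function of $X$, and the law of that function does not depend on $b$.

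Averaging a polynomial over these functions preserves its means and degree bound, and cannot increase its variances. It is enough to treat polynomials in $p$ independent copies of $X$.

*Step 2: moments.* Define $Q,\tau,\theta$ as in Appendix D, with $\rho'$ in place of $\rho$. The density of $X$ with respect to $Q$ is $\sum_kU_k$, where
$$U_k=\sum_{|\alpha|=k}M_\alpha^b\tau^\alpha,\qquad M_\alpha^b=\mathbb E_b[\xi^\alpha].$$
By Lemma C.2, $M_\alpha^b$ does not depend on $b$ for $|\alpha|<k_0$.

Let $B_k=\sum_{|\alpha|=k}(M_\alpha^b)^2$. For an independent copy $\psi'$, we have $\mathbb E_R(M_\alpha^b)^2\le\mathbb P(\psi\alpha=\psi'\alpha)$. So $\mathbb E_RB_k$ is at most the number of orbits of $k$-edge graphs under type-preserving permutations. For $1\le k\le2D$, this gives
$$\mathbb E_RB_k\le(2kLJ)^{2k}\le n^{3\eta k}.\tag{10}$$

*Step 3: one sample.* Let $q=D+1$. By (9), $\|\tau_e\|_q\le2\sqrt{q\rho'}$, with norms taken under $Q$. Apply (9) to the signs of the $\tau_e$, conditionally on their absolute values, and then Minkowski's inequality in $L^{q/2}$. This yields
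$$\|U_k\|_q\le(2q\sqrt{\rho'})^k\sqrt{B_k}.$$
By (10),
$$\mathbb E_R\sum_{k=1}^{2D}\|U_k\|_q\le\sum_{k\ge1}(4n^{3.5\eta-\zeta/2})^k=o(1).$$

If $f$ has degree at most $D$, then $f^2$ is orthogonal to $U_k$ for $k>2D$. Moreover $\|f^2\|_{q/(q-1)}\le e^2\|f\|_2^2$ by (9). By Hölder's inequality, with probability $1-o(1)$ over $R$, all such $f$ satisfy $\mathbb E_bf^2\ge\frac12\mathbb E_Qf^2$. Cauchy–Schwarz then gives
$$(\mathbb E_{b'}f-\mathbb E_bf)^2\le2\omega\,\mathbb E_bf^2,\qquad\omega=\sum_{k_0\le|\alpha|\le D}\theta^{|\alpha|}(M_\alpha^b-M_\alpha^{b'})^2.\tag{11}$$
Since $\theta n^{3\eta}\le\sqrt\rho$, (10) gives $\mathbb E_R\omega\le8\rho^{k_0/2}$. Hence $p\omega\to0$ in probability.

*Step 4: $p$ samples.* We tensorize as in Brennan et al. (2021). Let $f_0=1,f_1,\dots$ be an orthonormal basis, under $\mathbb E_b$, of the polynomials of degree at most $D$. By (11), $\sum_{i\ge1}(\mathbb E_{b'}f_i)^2\le2\omega$.

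Products of these functions form an orthonormal basis of the polynomials of degree at most $D$ in each sample. Every such polynomial therefore satisfies
$$(\mathbb E_{b'}f-\mathbb E_bf)^2\le\big((1+2\omega)^p-1\big)\mathrm{Var}_bf.$$
With probability $1-o(1)$, this holds with a factor at most $\varepsilon^2$, and also with $b,b'$ exchanged. By Lemma C.3, some choice of $R,b,b'$ satisfies both inequalities and has overlap below $\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎
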